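# Worst-Case Optimal Market-Independent Fairness Rules for Virtual Power Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A virtual power plant (VPP) aggregator buys energy from heterogeneous consumers at personalized prices. We ask how much a fairness rule can guarantee to every consumer when the aggregator maximizes profit subject to it. In the model of Chen, Kim, Elmachtoub, and Xu (2026), energy, price, and utility fairness can each leave all but one of $N$ consumers with less than $4/N$ of the average profit-only utility, at every fairness level. We determine the best worst-case guarantee, uniform in $N$, among all rules that do not depend on the aggregator's market.

Suppose that participation credits are allowed and that each cost is a linear term plus convex power terms of degree at least two. For $\beta\in[1/2,1)$, a new criterion, *matching fairness*, preserves a fraction $\beta$ of profit and gives every consumer at least $2\beta(1-\beta)$ times the average profit-only utility. This holds for any number of periods, concave revenue, and convex operating constraints. No market-independent rule does better, even if it knows every cost function and is judged only by Nash welfare.

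We also solve two single-period variants. Without credits, the optimal guarantee is $\beta(1-\beta)$ when revenue is linear, total energy is uncapped, and no consumer's initial marginal cost exceeds the market price. It is zero if caps may bind. With credits and arbitrary log-concave price responses, it is $\beta\ln(1/\beta)$ for $\beta\in[1/e,1)$.

## 1. Introduction

A VPP aggregator pays households to discharge batteries or reduce consumption, and it resells the energy. Since households differ in flexibility, profit-maximizing prices can direct most of the benefits to a few of them.

Chen et al. (2026) study three remedies, which limit differences in energy provision, prices, or utilities. For two consumers with quadratic costs, they trace the effect of each remedy as it is tightened. The results are mixed. Price fairness never helps the less flexible consumer, energy fairness can hurt her, and utility fairness never raises social welfare. They leave general costs and multiple periods open.

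A regulator, however, can write any rule it likes. The rule must then work for thousands of households, under market conditions that are unknown when it is written. This leads to our question: *what is the most that a fairness rule can guarantee to every consumer while protecting a given share of profit, and which rule achieves it?*

### 1.1. Summary of Main Contributions and Implications

Let $\Pi^*$ and $\bar U^*$ be the profit and the average consumer utility under profit-only pricing. Everyone would receive $\bar U^*$ if the existing consumer benefits could be shared equally at no cost. A rule *guarantees* $(\beta,\gamma)$ if the aggregator's best response always earns at least $\beta\Pi^*$ and gives each consumer at least $\gamma\bar U^*$.

First, we show that the three existing criteria guarantee no $\gamma>0$ uniformly in $N$. Neither does any rule based only on metered data (Theorem 1).

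Second, we introduce matching fairness. Its simplest version reads:

> For each dollar of utility that any consumer enjoys above the worst-off level, the aggregator must pay two dollars in credits to the worst-off consumers.

Under our cost assumption, this version gives every consumer half of $\bar U^*$. It also preserves half of profit, total consumer utility, and social welfare. Other matching rates trace a frontier (Theorem 2).

Third, we prove that no market-independent rule passes this frontier (Theorem 3), and we find the frontier for other contracts and costs (Theorems 4 and 5).

| Setting | Best $\gamma$ valid for all $N$ | Optimal rule |
|---|---|---|
| Credits, power costs (Assumption 1), any convex market | $2\beta(1-\beta)$ for $\beta\ge\frac12$ | Matching fairness |
| No credits, power costs, one period, linear revenue, no cap, no consumer priced out | $\beta(1-\beta)$ for $\beta\ge\frac12$ | Relative floor |
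| No credits, cap may bind | $0$ | |
| Credits, log-concave responses, one period, concave revenue, any cap | $\beta\ln(1/\beta)$ for $\beta\ge1/e$ | Dividend |

These results have three implications for program design.

1. **Limiting the largest utility gap does not scale.** In a large program, it can be cheaper to suppress the most flexible consumer than to help all the others.
2. **Utilities must be measured.** Metered data give no guarantee. Under Assumption 1, realized utilities and the top-ups they include are enough, and knowing entire cost functions does not improve the frontier.
3. **Scarcity calls for credits.** Unit prices deliver utility mainly through energy purchases, and a binding cap limits those purchases.

### 1.2. Related Literature

*Fairness in pricing and VPP operations.* The framework of Chen et al. (2026) builds on Cohen et al. (2022). Subsequent work adds participation dynamics (Chen and Xu 2026) and demand estimation (Elmachtoub et al. 2026). These papers evaluate specified constraints, whereas we optimize over the constraint itself.

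Banerjee et al. (2024) approximate many welfare functions simultaneously by controlling a seller's information. Our aggregator is fully informed. Ben-Porat et al. (2021) show that equalizing the welfare of two groups cannot harm the disadvantaged one. Theorem 2(ii) is an analogue for our rule.

*Regulation with distributional objectives.* Gao and Luo (2026) characterize rebated commodity taxes when the regulator knows the market. Mäkimattila (2026) studies redistribution through a privately informed firm in a Bayesian model. Guo and Shmaya (2025) minimize a regulator's worst-case regret in aggregate surplus. Our guarantee uses no prior and applies to each individual consumer.

*Prior-free screening.* The closest technical antecedent is Bergemann et al. (2023, 2025), who obtain optimal surplus shares against a one-dimensional private type. The hard instance in Theorem 3 reduces to a screening problem of their kind. Our averaging argument corresponds to their extremal Pareto distribution, and the endpoint constants $1/2$ and $1/e$ appear in their work. The dividend rule of Section 4.2 borrows their idea of shrinking quantities proportionally.

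Our main contribution is to attain this one-dimensional bound with a fairness constraint, for heterogeneous consumers coupled by an arbitrary convex market. The utility floor that emerges is an expectile in the sense of Newey and Powell (1987).

## 2. Framework and Preliminaries

### 2.1. Consumer and Aggregator Models

There are $N\ge2$ consumers. Consumer $i$ provides $D_i\in K_i\subset\mathbb R^n$, where $K_i$ is compact, convex, and contains $0$. Coordinates may index periods or scenarios. Her cost $C_i$ is strictly convex and continuously differentiable, with $C_i(0)=0$. We call $(K_i,C_i)_{i\in[N]}$ the *population*.

The aggregator offers a price vector $p_i$ and a *participation credit* $t_i\ge0$. The consumer chooses $D_i\in K_i$ to maximize
$$U_i=p_i\cdot D_i-C_i(D_i)+t_i .$$
Define the *expenditure* and the *rent* by
$$E_i(D)=D\cdot\nabla C_i(D),\qquad R_i(D)=E_i(D)-C_i(D)\ge0 .$$
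The price $\nabla C_i(D_i)$ induces $D_i$ and leaves utility $R_i(D_i)$. Any other price inducing $D_i$ leaves at least as much, because the consumer does not gain by scaling $D_i$ toward $0$. Thus, with credits, the attainable utilities are exactly $U_i\ge R_i(D_i)$. We call $U_i-R_i(D_i)$ the *top-up*.

A *market* consists of a compact convex set $K\subset\prod_iK_i$ containing $0$ and a continuous concave revenue $V:K\to\mathbb R$ with $V(0)=0$. This allows locational prices and convex network limits. Profit is
$$\Pi=V(D)-\sum_i\big(C_i(D_i)+U_i\big).$$
A population and a market form an *instance*. A profit-only aggregator pays no top-ups and chooses $D^*$ to maximize $V-\sum_iE_i$. Every $E_i$ below is strictly convex, so $D^*$ is unique. Stars denote profit-only values, which are the same whether or not credits are allowed.

In the **basic model**, $n=1$, $K_i=[0,\bar D_i]$, and costs are nondecreasing. Revenue is a concave function $v(X)$ of total energy $X=\sum_iD_i$, and the only joint constraint is a cap $X\le D_{\rm s}$, which may be infinite. Without credits, this is the model of Chen et al. (2026). Their **stylized model** takes
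$$C_i(D)=\tfrac12aD^2+(b-a\bar D_i)D,\qquad v(X)=\pi X,$$
with $0<b-a\bar D_i<\pi$ and $D_{\rm s}<\sum_i\bar D_i$.

**Assumption 1 (Power Costs).** *Each cost has the form $C_i(D)=c_i\cdot D+\sum_kH_{ik}(D)$. Each $H_{ik}:\mathbb R^n\to[0,\infty)$ is convex, differentiable, and positively homogeneous of degree $r_{ik}\ge2$. The sum is finite or countable, and $\sum_kr_{ik}H_{ik}$ is finite on a neighborhood of $K_i$.*

This covers strictly convex quadratic costs, including those that couple periods. It also covers scalar power series with nonnegative coefficients that converge beyond capacity. Examples are the comfort losses $f(\bar D_i)-f(\bar D_i-D)$ for $f(Q)=-e^{-Q}$ and $f(Q)=\ln(1+Q)$.

By Euler's identity,
$$E_i(D)=c_i\cdot D+\sum_kr_{ik}H_{ik}(D),\qquad R_i(D)=\sum_k(r_{ik}-1)H_{ik}(D).\tag{1}$$
These series can be differentiated term by term, by monotone convergence of the difference quotients.

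### 2.2. Fairness Rules

A **rule** assigns to each population a set of permitted triples $(p,t,D)$. The aggregator maximizes profit over permitted triples in which $D\in K$ is the consumers' response.

The permitted set is arbitrary. It may depend on all cost functions, treat consumers asymmetrically, and be nonconvex. The only restriction is that it does not depend on the market $(K,V)$. In the basic model, a rule is **meter-based** if its permitted set depends on the population only through $N$ and the capacities.

The criteria of Chen et al. (2026) require $|M_i-M_j|\le(1-\alpha)\Delta$ for all $i,j$. Here $M_i$ is $D_i/\bar D_i$, $p_i$, or $U_i$, the fairness level is $\alpha\in[0,1]$, and $\Delta$ is the largest profit-only gap. Since $\Delta$ depends on the market, we analyze these criteria separately.

### 2.3. Performance Measures

Total consumer utility is $U=\sum_iU_i$, social welfare is $\Pi+U$, and consumer Nash welfare is $W_{\rm CNW}=\sum_i\ln U_i$. Let $\bar U^*=U^*/N$.

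For $\beta\in[0,1]$, a rule **guarantees $(\beta,\gamma)$** on a class of instances if, in each instance, the aggregator has an optimal response and every optimal response satisfies
$$\Pi\ge\beta\Pi^*,\qquad \min_iU_i\ge\gamma\bar U^* .\tag{2}$$
Classes include all $N\ge2$ unless stated otherwise.

A weaker requirement replaces the minimum in (2) by a power mean $\mathcal M_q=(\frac1N\sum_iU_i^q)^{1/q}$ with fixed $q<1$. The case $q=0$ is the geometric mean $\exp(W_{\rm CNW}/N)$.

## 3. Theoretical Analysis of the Frontier

All proofs are in the Appendix.

### 3.1. Limits of Existing Criteria

**Theorem 1 (Vanishing Guarantees).** *Both statements hold with or without credits.*

*(i) For every $N\ge2$, the stylized model has an instance with the following property. Under energy, price, or utility fairness at any level $\alpha$, all but one consumer receive less than $(4/N)\bar U^*$.*

*(ii) For any fixed $N\ge2$ and $\gamma>0$, no meter-based rule guarantees $(0,\gamma)$ on basic instances with arbitrary quadratic costs, linear revenue, and no cap.*

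Part (i) applies even if $\alpha$ is chosen with full knowledge of the instance. Part (ii) shows that a more elaborate comparison of prices and quantities cannot repair the problem.

### 3.2. Matching Fairness

Let $m=\min_iU_i$. **Matching fairness at rate $\tau>0$** requires
$$\tau\sum_i(U_i-m)\ \le\sum_{i:\,U_i=m}\big(U_i-R_i(D_i)\big).\tag{3}$$
Every outcome with equal utilities is permitted. Inequality is permitted when it is matched by top-ups at the bottom.

**Lemma 1 (Cheapest Compliance).** *Fix $D$ and write $R_i=R_i(D_i)$. The equation*
$$\sum_i(m-R_i)_+=\tau\sum_i(R_i-m)_+\tag{4}$$
*has a unique solution $m(D)$, which is continuous in $D$. The coordinatewise smallest attainable utilities satisfying (3) are $U_i=\max\{R_i,m(D)\}$. Their sum is*
$$T(D)=\sum_iR_i+\tau\sum_i\big(R_i-m(D)\big)_+ .$$
*Under Assumption 1, $T$ is convex.*

The aggregator therefore solves a convex program: maximize $V-\sum_iC_i-T$ over $K$. The next theorem is our main result.

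**Theorem 2 (Matching Fairness).** *Suppose that Assumption 1 holds and credits are allowed. Let $\beta\in[1/2,1)$ and $\tau=2(1-\beta)/\beta$.*

*(i) Matching fairness guarantees $\big(\beta,\,2\beta(1-\beta)\big)$ in every market.*

*(ii) In the basic model, it also ensures $\min_iU_i\ge\min_iU_i^*$.*

At $\tau=2$, part (i) gives $\Pi\ge\Pi^*/2$ and $U\ge U^*/2$, so half of social welfare is preserved. Nash welfare is at least $N\ln(\bar U^*/2)$, even when profit-only pricing excludes some consumers. At $\tau=2/9$, the aggregator keeps 90% of its profit and everyone receives at least 18% of $\bar U^*$.

The difficulty is that the aggregator controls the rents that determine the floor. It can lower the floor by shifting energy between consumers, periods, and locations, so the dispatches before and after regulation need not be ordered. The proof controls all such shifts through one variational inequality.

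### 3.3. Impossibility Beyond the Frontier

**Theorem 3 (Upper Bound for All Rules).** *Fix $r>1$. Suppose that a rule guarantees $(\beta,\gamma)$ on all basic instances with costs $C_i(D)=a_iD^r$, linear revenue, and no cap. Then*
$$\gamma\le\frac r{r-1}\max_{x\ge\beta}\,(x-x^r).\tag{5}$$
*If $r=2$ and credits are not allowed, the bound is halved. Both conclusions remain true when $\min_iU_i$ in (2) is replaced by $\mathcal M_q$, for any fixed $q<1$.*

For $r=2$, the right side of (5) is $2\beta(1-\beta)$ when $\beta\ge1/2$, and $1/2$ otherwise. Matching fairness thus attains the entire frontier, and sacrificing more than half of profit cannot improve the guarantee. The same rule is worst-case optimal for the minimum utility, for Nash welfare, and for every power mean with $q<1$.

## 4. Other Contracts and Response Models

### 4.1. Unit Prices Only

The **relative floor** at level $\theta$ requires $U_i\ge\theta U/N$ for all $i$. It is a relative poverty line for the program. At $\theta=1$, it coincides with perfect utility fairness.

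**Theorem 4 (Frontier Without Credits).** *Consider the basic model without credits.*

*(i) Suppose that Assumption 1 holds, $v(X)=\pi X$, there is no cap, and $\pi\ge c_i$ for all $i$. For $\beta\in[1/2,1)$, the relative floor at $\theta=1-\beta$ guarantees $\big(\beta,\beta(1-\beta)\big)$ and ensures $U\ge\beta U^*$. No rule guarantees a larger $\gamma$ with this $\beta$.*

*(ii) For every $N\ge2$, the stylized model has an instance with a binding cap in which every feasible price vector gives $\min_iU_i\le\bar U^*/N$.*

The factor of two relative to Theorem 2 has a simple source. Delivering one dollar of utility to a marginal consumer through a unit price can cost two dollars, because it also induces wasteful energy provision.

### 4.2. General Price Responses

We now allow credits and drop Assumption 1. In the basic model, write $P_i=C_i'$. For $\rho>0$, call the response **$\rho$-concave** if $P_i(D)$ is a convex function of $D^\rho$ on $(0,\bar D_i]$. For $\rho=0$, use $\ln D$ in place of $D^\rho$. Thus $\rho=1$ describes concave price responses and $\rho=0$ describes log-concave ones, on the range where the response is positive.

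Define
$$\Gamma_\rho(\beta)=\frac{1+\rho}{\rho}\,\beta(1-\beta^\rho),\qquad \beta_\rho=(1+\rho)^{-1/\rho},$$
with limits $\Gamma_0(\beta)=\beta\ln(1/\beta)$ and $\beta_0=1/e$. The **dividend rule** requires, for every $i$,
$$D_i\le\beta\bar D_i,\qquad U_i\ge R_i(D_i)+\frac1N\sum_jD_j\big(P_j(D_j/\beta)-P_j(D_j)\big).\tag{6}$$

**Theorem 5 (Frontier for $\rho$-Concave Responses).** *Consider the basic model with credits and $\rho$-concave responses, where $\rho\ge0$.*

*(i) For $\beta\in[\beta_\rho,1)$, the dividend rule guarantees $(\beta,\Gamma_\rho(\beta))$. No rule guarantees a larger $\gamma$ with this $\beta$.*

*(ii) For $\rho\le1$ and $\gamma>0$, no rule that permits every equal-utility outcome guarantees $(0,\gamma)$.*

The frontier $2\beta(1-\beta)$ therefore extends to all concave responses. By part (ii), however, a rule for this larger class must forbid some perfectly equal outcomes. In particular, Assumption 1 in Theorem 2 cannot be replaced by concavity of the responses.

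## 5. Conclusion

With credits and power costs, matching fairness gives the best worst-case protection available from any market-independent rule. Its guarantee does not deteriorate with the number of consumers, the number of periods, or convex network constraints.

The analysis fixes the enrolled population and assumes that the aggregator knows consumers' costs and that rents can be audited. Optimality is uniform over instances, so another rule may do better for a particular population, or when the regulator knows the market. Endogenous enrollment and strategic reporting remain open.

## Appendix A. Proofs

### Proof of Theorem 1

**(i)** Let $\varepsilon=1/(N+1)$. Take $a=1$, $b=\pi=2$, $D_{\rm s}=\bar D_1=1$, and $\bar D_i=\varepsilon$ for $i\ge2$. Then $D_i^*=\bar D_i/2$ and $U^*\ge1/8$. Since $\varepsilon^2/2<1/(2N^2)\le(4/N)\bar U^*$, it suffices to show that $U_i\le\varepsilon^2/2$ for $i\ge2$.

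Under energy or price fairness, the aggregator can remove all credits and replace each $p_i$ by $\min\{p_i,2\}$. This preserves the dispatch and the constraint. An optimum therefore has no top-ups, and $U_i=D_i^2/2\le\varepsilon^2/2$ for $i\ge2$.

Under utility fairness, let $m=\min_iU_i$ at an optimum. A consumer $i\ge2$ with $U_i>\max\{m,\varepsilon^2/2\}$ has a top-up that can be reduced without widening the range of utilities. Hence no such consumer exists, and it remains to exclude $m>\varepsilon^2/2$.

If $m>\varepsilon^2/2$, all consumers $i\ge2$ have positive top-ups. Consumer 1 has none, since otherwise all utilities could be lowered equally. Thus $D_1^2/2\ge m$, so $D_1>\varepsilon$. Reduce $D_1$ slightly, and reduce every other utility by the resulting fall in $U_1$. All utility differences are unchanged. Profit from consumer 1 is $D_1-D_1^2$, so total profit rises at rate
$$-(1-2D_1)+(N-1)D_1=(N+1)D_1-1>0 .$$
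This contradicts optimality.

**(ii)** Suppose that a meter-based rule guarantees $(0,\gamma)$, where we may assume $0<\gamma\le1$. Fix $0<\varepsilon<\gamma^3/(128N)$. Give all consumers capacity one, and let $C_i(D)=4D+D^2/2$ for $i\ge2$.

In the first instance, $C_1(D)=D+\varepsilon D^2/2$ and $\pi=1+\varepsilon$, so $U^*=\varepsilon/8$. Let $(p,t,D)$ be an optimal response. Since $\gamma\varepsilon/8\le\Pi+U\le\varepsilon D_1$, we have $D_1\ge\gamma/8$ and hence $p_1\ge1$. Write
$$\Pi=(\pi-p_1)D_1-\ell,\qquad \ell=t_1+\sum_{i\ge2}\big(C_i(D_i)+U_i-\pi D_i\big)\ge0 .$$
Then $\Pi\ge0$ implies $p_1\le1+\varepsilon$ and $\ell\le\varepsilon$.

In the second instance, consumer 1 has cost $z\mapsto(p_1-D_1)z+z^2/2$, and the market price is $\pi'=p_1+D_1\in[\pi,3]$. Profit-only pricing now buys $D_1$ from consumer 1 at price $p_1$ and nothing from the others. Thus $U^*=D_1^2/2\ge\gamma^2/128$.

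The old triple is still permitted and still describes the consumers' responses. It now earns at least $\Pi^*-\varepsilon$. On the other hand, every outcome earns at most $\Pi^*-\sum_{i\ge2}U_i$. An optimal response therefore has $\min_iU_i\le\varepsilon<\gamma\bar U^*$, a contradiction. ∎

### Proof of Lemma 1

The left side of (4) minus the right side is continuous in $(m,D)$. It increases in $m$ with slope at least $N\min\{1,\tau\}$, and it changes sign on $[\min_iR_i,\max_iR_i]$. So it has a unique root $m(D)$, which lies in this interval and is continuous in $D$.

If attainable utilities with minimum $m$ satisfy (3), then
$$\tau\sum_i(R_i-m)_+\le\tau\sum_i(U_i-m)\le\sum_i(m-R_i)_+ .$$
Hence $m\ge m(D)$ and $U_i\ge\max\{R_i,m(D)\}$. By (4), these lower bounds themselves satisfy (3) with equality and sum to $T(D)$.

Finally,
$$T(D)=\min_m\max\Big\{\sum_i\max\{R_i,m\},\ \sum_iR_i+\tau\sum_i(R_i-m)_+\Big\}.$$
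Indeed, the first expression is nondecreasing in $m$, the second is nonincreasing, and they agree at $m(D)$. By (1), both are jointly convex in $(D,m)$. So $T$ is convex. ∎

### Two auxiliary lemmas

**Lemma 2.** *Let $H\ge0$ be convex, differentiable, and positively homogeneous of degree $r\ge2$. For $y,z\in\mathbb R^n$, put $Y=\sqrt{(r-1)H(y)}$, $Z=\sqrt{(r-1)H(z)}$, and*
$$B(\kappa)=\big[r\nabla H(y)-(1+\kappa(r-1))\nabla H(z)\big]\cdot(y-z).$$

*(a) If $\kappa\ge1$, then $B(\kappa)\ge4(Y-Z)^2-2(\kappa-1)Z(Y-Z)$.*

*(b) $B(0)\ge2Y(Y-Z)$.*

*(c) Let $\beta\in[1/2,1)$, $\tau=2(1-\beta)/\beta$, and $\gamma=2\beta(1-\beta)$. Then*
$$\gamma Y^2\le wZ^2+\beta B(\kappa)$$
*for every $(\kappa,w)$ in the convex hull of $(1+\tau,\tau)$, $(1,1)$, and $(0,1/\tau)$.*

*Proof.* Let $y_0=H(y)^{1/r}$ and $z_0=H(z)^{1/r}$. Euler's identity gives $\nabla H(y)\cdot y=ry_0^r$. For $s>0$, convexity then gives $s\nabla H(y)\cdot z\le s^rz_0^r+(r-1)y_0^r$. Dividing by $s$ and taking the infimum yields $\nabla H(y)\cdot z\le ry_0^{r-1}z_0$. The same holds with $y$ and $z$ exchanged. Thus, for $\kappa\ge0$,
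$$B(\kappa)\ge r\big[ry_0^{r-1}-(1+\kappa(r-1))z_0^{r-1}\big](y_0-z_0).\tag{7}$$

In bounding the right side, we may assume $y_0,z_0>0$ by continuity. Let $x=Y^2/Z^2$ and
$$g(s)=\frac{x^s-1}{s}=\ln x\int_0^1x^{su}\,du .$$
The function $g$ is nondecreasing. By the Cauchy–Schwarz inequality, $g(s)g(1-s)\ge g(1/2)^2$.

(a) The right side of (7), divided by $Z^2$, equals
$$g(1-1/r)\,g(1/r)-(\kappa-1)g(1/r).$$
This is at least $g(1/2)^2-(\kappa-1)g(1/2)$. Now substitute $g(1/2)=2(Y-Z)/Z$.

(b) Since $(y_0^{r-1}-z_0^{r-1})(y_0-z_0)\ge0$, inequality (7) gives
$$B(0)\ge r(r-1)y_0^{r-1}(y_0-z_0)=Y^2g(-1/r)\ge Y^2g(-1/2)=2Y(Y-Z).$$

(c) The expression $wZ^2+\beta B(\kappa)-\gamma Y^2$ is affine in $(\kappa,w)$, so it suffices to check the three listed points. We use (a), (b), $\tau\beta=2(1-\beta)$, and $\gamma=\tau\beta^2\le1/2$. The expression has the following lower bounds:
$$\begin{aligned}
(1+\tau,\tau):&\quad \frac{2(1+\beta)}{\beta}(\beta Y-Z)^2,\\
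(1,1):&\quad Z^2+(Y-Z)^2-\tfrac12Y^2=\tfrac12(Y-2Z)^2,\\
(0,1/\tau):&\quad \frac1\tau(Z-\tau\beta Y)^2+2\beta(2\beta-1)Y^2 .
\end{aligned}$$
All three are nonnegative. ∎

**Lemma 3.** *In the basic model, suppose that every $E_i$ is strictly convex, and let $X^*=\sum_iD_i^*$. If $z_i<D_i^*$, then $E_i'(z_i+)<v'(X+)$ for every $X<X^*$. If also $z_j>D_j^*$ for some $j\ne i$, then $E_i'(z_i+)<E_j'(z_j-)$.*

*Proof.* At $D^*$, it is feasible to reduce $D_i$, so $E_i'(D_i^*-)\le v'(X^*-)$. In the second case, it is also feasible to move energy from $i$ to $j$, so $E_i'(D_i^*-)\le E_j'(D_j^*+)$. The claims follow from strict convexity of the expenditures and concavity of $v$. ∎

### Proof of Theorem 2

By Lemma 1, an optimal dispatch $D$ exists, and the resulting minimum utility is $m(D)$.

**Step 1: Profit.** For $r\ge2$, Bernoulli's inequality gives
$$\beta^{-(r-1)}=(1+\tau/2)^{r-1}\ge1+\tau(r-1)/r .$$
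Hence $\beta^r(r+\tau(r-1))\le\beta r$. Applying this to each term of (1) shows that
$$E_i(\beta D_i^*)+\tau R_i(\beta D_i^*)\le\beta E_i(D_i^*).\tag{8}$$
Now $T\le(1+\tau)\sum_iR_i$ and $V(\beta D^*)\ge\beta V(D^*)$. So the feasible dispatch $\beta D^*$ earns at least $\beta\Pi^*$.

**Step 2: Local weights.** Let $D(s)=D+s(D^*-D)$. Choose a sequence $s\downarrow0$ along which the set
$$S=\{i:R_i(D_i(s))>m(D(s))\}$$
is constant. Put $h=N-|S|$ and $\lambda=h/(h+\tau|S|)\in[0,1]$. Along this sequence, and at $s=0$ by continuity, equation (4) gives
$$m=\frac{\sum_{i\notin S}R_i+\tau\sum_{i\in S}R_i}{h+\tau|S|},\qquad T=\sum_{i\in S}R_i+hm .$$
Since $N/(h+\tau|S|)=\lambda+(1-\lambda)/\tau$, we can write
$$T=\sum_i\kappa_iR_i,\qquad Nm=\sum_iw_iR_i,$$
where
$$(\kappa_i,w_i)=\begin{cases}\lambda\,(1+\tau,\tau)+(1-\lambda)\,(1,1),&i\in S,\\ \lambda\,(1,1)+(1-\lambda)\,(0,1/\tau),&i\notin S.\end{cases}$$
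Every pair lies in the convex hull of Lemma 2(c).

**Step 3: Eliminating the market.** Along the sequence, optimality of $D$ and concavity of $V$ give
$$\sum_i\Big[(C_i+\kappa_iR_i)(D_i(s))-(C_i+\kappa_iR_i)(D_i)\Big]\ge V(D(s))-V(D)\ge s\big(V(D^*)-V(D)\big).$$
Dividing by $s$ and taking the limit yields
$$\sum_i\nabla(C_i+\kappa_iR_i)(D_i)\cdot(D_i^*-D_i)\ge V(D^*)-V(D).$$
The same argument at the profit-only optimum yields
$$\sum_i\nabla E_i(D_i^*)\cdot(D_i^*-D_i)\le V(D^*)-V(D).$$
Therefore
$$\sum_i\big[\nabla E_i(D_i^*)-\nabla C_i(D_i)-\kappa_i\nabla R_i(D_i)\big]\cdot(D_i^*-D_i)\le0 .\tag{9}$$

**Step 4: The floor.** Apply Lemma 2(c) to each $H_{ik}$, with $y=D_i^*$, $z=D_i$, and weights $(\kappa_i,w_i)$. By (1), the terms $B(\kappa_i)$ sum to the left side of (9), because the linear costs cancel. Hence
$$2\beta(1-\beta)\,U^*\le\sum_iw_iR_i(D_i)=N\,m(D).$$
This proves (i).

**Step 5: The worst-off consumer.** In the basic model, each $R_i$ is continuous and strictly increasing. Suppose that $m(D)<\min_iU_i^*$, and let $A=\{i:U_i=m(D)\}$. Then $D_i<D_i^*$ for every $i\in A$.

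Keep all top-ups fixed, and raise each $D_i$ with $i\in A$ so that its rent rises by the same small amount. If $X<X^*$, change nothing else. Otherwise some $j$ has $D_j>D_j^*$, so $j\notin A$. In that case, lower $D_j$ to keep total energy fixed.

By Lemma 3, a sufficiently small change of either kind is feasible and strictly raises profit. The worst-off set remains $A$. The left side of (3) does not rise, and its right side is unchanged. This contradicts optimality and proves (ii). ∎

### Proof of Theorem 3

Power means are nondecreasing in $q$, so we may assume the guarantee for $\mathcal M_q$ with $q\in(0,1)$. Set $L=2$ if $r=2$ and credits are not allowed. Otherwise set $L=1$.

**Step 1: The instances.** Fix $N$ and $\eta\in(0,1/2)$. Let all capacities be one, $C_1(D)=D^r/r$, and $C_i(D)=AD^r$ for $i\ge2$. By Hölder's inequality, we can choose $A>rN$ so large that
$$D_1^r+\eta A\sum_{i\ge2}D_i^r\ge(1-\eta)X^r\quad\text{for all }D\ge0 .\tag{10}$$
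Keep this population fixed, and let the market price be $\pi=rs^{r-1}$ for $s\in(0,1]$. Since $E_1(D)=D^r$, we have $D_1^*=s$. With $\sigma=(r-1)/r$, it follows that
$$\Pi^*\ge(r-1)s^r,\qquad U^*\ge\sigma s^r .$$

**Step 2: A budget inequality.** Consider an optimal response at $s$. By (10), $\Pi+U\le\pi X-X^r/(2r)\le Qs^r$, where $Q$ depends only on $r$. Both $\Pi$ and $U_1$ therefore lie in $[0,Qs^r]$.

Let $J=\sum_{i\ge2}U_i$. The guarantee and concavity of $u\mapsto u^q$ give
$$(\gamma\sigma s^r)^q\le N^{q-1}\sum_iU_i^q\le N^{q-1}(Qs^r)^q+J^q .$$
Thus $J\ge\gamma_N\sigma s^r$, where $\gamma_N=\big(\gamma^q-N^{q-1}(Q/\sigma)^q\big)_+^{1/q}$ tends to $\gamma$ as $N\to\infty$.

Consumer 1 is paid at least $D_1^r$. Each other consumer is paid
$$C_i+U_i\ge\eta C_i+(L-\eta)U_i .$$
This is immediate when $L=1$. When $L=2$, nonnegative profit implies $AD_i^2\le2N<A$, so consumer $i$ is below capacity. Then $U_i=R_i=C_i$, and the inequality holds with equality. Using (10), we obtain
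$$\Pi\le\pi X-(1-\eta)X^r-(L-\eta)\gamma_N\sigma s^r .\tag{11}$$

**Step 3: Averaging over scales.** The permitted set does not depend on $\pi$. Optimal profit is therefore a maximum of affine functions of $\pi$ with slopes in $[0,N]$. It is Lipschitz, and $d\Pi/d\pi=X$ almost everywhere.

Define $x(s)=X/s$ and $\phi(s)=\Pi/((r-1)s^r)$. Then $\beta\le\phi\le Q/(r-1)$, and almost everywhere
$$s\phi'(s)=r\big(x(s)-\phi(s)\big).$$
Let $\langle\cdot\rangle$ denote the average over $[\delta,1]$ with weight $ds/s$. Since $\phi$ is bounded, integration gives $\langle x\rangle=\langle\phi\rangle+o(1)$ as $\delta\downarrow0$.

Divide (11) by $s^r$, average, and apply Jensen's inequality. This gives
$$(L-\eta)\gamma_N\sigma\le r\langle x\rangle-(r-1)\langle\phi\rangle-(1-\eta)\langle x\rangle^r .$$
Letting $\delta\downarrow0$, we obtain
$$(L-\eta)\gamma_N\sigma\le\max_{x\ge\beta}\big(x-(1-\eta)x^r\big).$$
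Finally, let $N\to\infty$ and $\eta\downarrow0$. ∎

### Proof of Theorem 4

**(i)** Optimality follows from Theorem 3, so we prove the guarantees.

**Step 1: Profit.** Without credits, a utility $u\ge0$ determines consumer $i$'s dispatch. It is $D=R_i^{-1}(u)$ if $u\le R_i(\bar D_i)$, and $D=\bar D_i$ otherwise. The profit from this consumer is $G_i(u)=\pi D-C_i(D)-u$. This function is continuous and tends to $-\infty$, so an optimum exists.

Comparing the terms of (1) and using $r_{ik}\ge2$ gives
$$D(C_i'-c_i)\le2R_i\le DR_i',\qquad 4R_i\le D(E_i'-c_i).\tag{12}$$
Since $\pi\ge c_i$, it follows that $\pi-C_i'+R_i'\ge0$. Hence $G_i(u)+2u$ is nondecreasing.

Start from the dispatch $\beta D^*$ with no top-ups, and let $R$ be its total rent. Raise every utility below $m=\theta R/(N(1-\theta))$ to $m$. Total utility is then at most $R+Nm=Nm/\theta$, so the relative floor holds. The profit lost by these raises is at most $2Nm=\tau R$, where $\tau=2(1-\beta)/\beta$. By (8), the remaining profit is at least $\beta\Pi^*$.

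**Step 2: First-order conditions.** Consider an optimum. If $U=0$, then $\Pi=0$, so $\Pi^*=0$, $D^*=0$, and $U^*=0$. Otherwise every $U_i$ is positive.

The right derivative of $G_i$ at $U_i$ is $\kappa_i-1$, where
$$\kappa_i=\frac{\pi-C_i'(D_i)}{R_i'(D_i)}\ \text{ if }D_i<\bar D_i,\qquad \kappa_i=0\ \text{ if }D_i=\bar D_i .$$
By Step 1, $\kappa_i\ge-1$. Let $\bar\kappa$ be the average of the $\kappa_i$.

Adding $s\theta/N$ to every utility, and a further $s(1-\theta)$ to $U_j$, preserves the constraint. Therefore
$$(1-\theta)\kappa_j+\theta\bar\kappa\le1\quad\text{for all }j .$$
Averaging over $j$ shows that $\omega:=1+\bar\kappa$ lies in $[0,2]$. Since $\theta\le1/2$,
$$\kappa_j\le\hat\kappa:=\frac{1+\theta-\theta\omega}{1-\theta}\in[1,3].$$

**Step 3: Individual bounds.** We claim that $U_i^*\le\psi(\kappa_i)U_i$, where
$$\psi(\kappa)=\begin{cases}1+\kappa,&-1\le\kappa\le0,\\ 1,&0\le\kappa\le1,\\ (1+\kappa)^2/4,&1\le\kappa\le3.\end{cases}$$
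This is clear if $D_i^*=0$ or $D_i=\bar D_i$. Otherwise,
$$E_i'(D_i^*)\le\pi=C_i'(D_i)+\kappa_iR_i'(D_i).$$

If $\kappa_i\le1$, this implies $D_i^*\le D_i$, so $U_i^*\le U_i$. If moreover $\kappa_i<0$, then (12) gives
$$4U_i^*\le D_i^*\big(E_i'(D_i^*)-c_i\big)\le D_i(\pi-c_i)\le2(1+\kappa_i)U_i .$$

If $\kappa_i>1$, we may assume $D_i^*>D_i$. Apply Lemma 2(a) to each $H_{ik}$ with $y=D_i^*$ and $z=D_i$. The terms $B(\kappa_i)$ sum to $(E_i'(D_i^*)-\pi)(D_i^*-D_i)\le0$. For the resulting sequences $\mathbf Y=(Y_k)$ and $\mathbf Z=(Z_k)$, the Cauchy–Schwarz inequality gives $\|\mathbf Y-\mathbf Z\|\le\frac{\kappa_i-1}2\|\mathbf Z\|$. Since $\|\mathbf Y\|^2=U_i^*$ and $\|\mathbf Z\|^2=U_i$, the claim follows.

**Step 4: Summation.** The function $\psi$ is nondecreasing and satisfies $\psi(\kappa)\le1+\kappa$ on $[-1,3]$. Split each $U_i$ into $\theta U/N$ and a nonnegative remainder. The remainders sum to $(1-\theta)U$, so
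$$\frac{U^*}{U}\le\theta\omega+(1-\theta)\psi(\hat\kappa)=\theta\omega+\frac{(1-\theta\omega/2)^2}{1-\theta}.$$
The right side is convex in $\omega$. It equals $1/(1-\theta)$ at $\omega=0$ and $1+\theta$ at $\omega=2$, so it is at most $1/\beta$. Thus $U\ge\beta U^*$, and $\min_iU_i\ge\beta(1-\beta)\bar U^*$.

**(ii)** Take $a=1$, $b=\pi=4$, $D_{\rm s}=1$, $\bar D_1=3$, and $\bar D_i=1$ for $i\ge2$. Since $E_1'(1)=E_i'(0)=3<\pi$ for $i\ge2$, we have $D^*=(1,0,\dots,0)$ and $U^*=1/2$. In any feasible outcome, some consumer has $D_i\le1/N<\bar D_i$. Her utility is $D_i^2/2\le1/(2N^2)=\bar U^*/N$. ∎

### Proof of Theorem 5

**(i)** Each $P_i$ is strictly increasing and convex in $\ln D$. Hence $E_i'(D+)=P_i(D)+DP_i'(D+)$ is strictly increasing, and $E_i$ is strictly convex.

Put $z_i=D_i/\beta\in[0,\bar D_i]$. The aggregator makes the utility constraints in (6) tight, so it maximizes
$$v\Big(\beta\sum_iz_i\Big)-\beta\sum_iE_i(z_i)\quad\text{subject to}\quad\beta\sum_iz_i\le D_{\rm s}.$$
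An optimum exists by compactness. The choice $z=D^*$ earns at least $\beta\Pi^*$.

Every optimum has $z\ge D^*$. To see this, suppose that $z_i<D_i^*$. If $\beta\sum_jz_j<X^*$, Lemma 3 shows that raising $z_i$ increases profit. Otherwise some $j$ has $z_j>D_j^*$, and Lemma 3 shows that a small transfer from $z_j$ to $z_i$ increases profit.

We now bound the dividend. Fix a consumer with $z=z_i>0$ and omit the index. For $u\in(0,1]$, let $\xi(u)=(1-u^\rho)/\rho$, read as $-\ln u$ when $\rho=0$. Define $F$ by
$$F(\xi(u))=P(z)-P(uz).$$
Then $F$ is concave and $F(0)=0$. Since $\int_0^1\xi(u)\,du=1/(1+\rho)$, Jensen's inequality gives
$$R(z)=z\int_0^1F(\xi(u))\,du\le z\,F\Big(\frac1{1+\rho}\Big).$$
The condition $\beta\ge\beta_\rho$ means that $\xi(\beta)\le1/(1+\rho)$. By concavity,
$$\beta z\big(P(z)-P(\beta z)\big)\ge\beta z\,(1+\rho)\,\xi(\beta)\,F\Big(\frac1{1+\rho}\Big)\ge\Gamma_\rho(\beta)R(z).$$
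Rents are nondecreasing and $z\ge D^*$. So the dividend in (6) is at least $\Gamma_\rho(\beta)\bar U^*$.

For $\rho>0$, optimality follows from Theorem 3 with $r=1+\rho$, because $\Gamma_\rho$ decreases beyond $\beta_\rho$. For $\rho=0$, the instances of Theorem 3 have log-concave responses for every $r>1$. Letting $r\downarrow1$ in (5) gives $\gamma\le\max_{x\in[\beta,1]}x\ln(1/x)=\Gamma_0(\beta)$.

**(ii)** Fix $N$ and $\varepsilon\in(0,1)$. Give all consumers capacity two. Let $P_1(D)=\delta D+(D-1)_+$ and $P_i(D)=4+D$ for $i\ge2$. These responses are $\rho$-concave for all $\rho\le1$. Take $v(X)=\pi X$ with $\pi=1+2\varepsilon$ and no cap. As $\delta\downarrow0$,
$$D_1^*\to1+\varepsilon,\qquad \Pi^*\to\pi+\varepsilon^2,\qquad U^*\to\varepsilon+\varepsilon^2/2 .$$

The outcome with $D=(1,0,\dots,0)$ and all utilities equal to $\delta/2$ is permitted, and its profit tends to $\pi$. Every outcome earns at most $\Pi^*-\sum_{i\ge2}U_i$. An optimal response therefore has $\min_iU_i\le\varepsilon^2+o(1)$. A guarantee $(0,\gamma)$ thus requires $\gamma\le N\varepsilon$. Since $\varepsilon$ is arbitrary, no $\gamma>0$ is possible. ∎
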